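\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\title{Weak Infeasibility with Reversed Second Order Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SOC}[1]{\mathcal{K}^{#1}}
\newcommand{\REV}[1]{\mathcal{R}^{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\spn}{span}

\begin{document}
\maketitle

\begin{abstract}
Louren\c{c}o, Muramatsu and Tsuchiya proved that a weakly infeasible problem over $m$ Lorentz cones has a weakly infeasible subproblem of dimension at most $m$, however many variables it has. We determine exactly when a dimension-free bound survives the addition of $r$ reversed constraints $z_0\le\norm{\overline z}$, with any number of linear inequalities allowed. The number of directions needed to approach the cone is bounded in terms of $m$ and $r$ if and only if $mr\le2$. In all other cases there are problems with $n$ variables that need at least $n-2$ directions, for every $n\ge5$. Three Lorentz cones and a single three-dimensional reversed cone already give such problems. For approaching a finite infimum of a linear function, the corresponding condition is $mr\le1$. We also show that, under two arbitrary quadratic inequalities and any number of linear ones, such an infimum can be approached within an affine subspace of dimension at most $14$. The thresholds are exact, but the absolute constants are not optimized.
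\end{abstract}

\section{Introduction}
For $z=(z_0,\overline z)\in\R\times\R^{d-1}$, consider the Lorentz cone and the \emph{reversed} Lorentz cone
\[
\SOC{d}=\{z\mid z_0\ge\norm{\overline z}\},\qquad \REV{d}=\{z\mid z_0\le\norm{\overline z}\}.
\]
The second cone models reverse convex constraints \cite{HJ,Tuy}, such as lower bounds on distances. A cone $K$ has \emph{type $(m,r)$} if it is a direct product of $m$ Lorentz cones, $r$ reversed Lorentz cones and a nonnegative orthant, all of arbitrary dimensions. Given a linear subspace $L$ and a vector $c$, we write $(K,L,c)$ for the problem of finding a point of $K\cap(L+c)$.

The problem is \emph{weakly infeasible} if it has no solution although $\dist(K,L+c)=0$. Its \emph{number of directions} is then the least dimension of an affine subspace of $L+c$ at distance zero from $K$. Similarly, suppose that a linear function has a finite infimum over $K\cap(L+c)$. The number of directions of this optimization problem is the least dimension of an affine subspace containing a feasible minimizing sequence. We denote by $W(m,r)$ and $U(m,r)$, respectively, the suprema of these two numbers over all problems of type $(m,r)$, with $\sup\emptyset=0$.

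Louren\c{c}o, Muramatsu and Tsuchiya \cite{LMT} showed that $W(m,0)\le m$, and used the same directions to approach unattained optimal values. Their bound involves neither the number of variables nor the sizes of the cones. For semidefinite problems of order $n$ the bound is $n-1$ \cite{LMTsdp}. Liu and Pataki \cite{LP} treated general closed convex cones through chains of faces, and their bound was refined in \cite{LMTpoly}. The underlying notion of an asymptotic affine subspace goes back to Klee \cite{Klee}. All these results assume convexity.

It is not clear beforehand whether convexity is needed, or only the fact that there are few quadrics. Systems with few quadrics are well behaved in several other respects \cite{Dines,Barvinok}. A quadratic function attains any finite infimum over a polyhedron \cite{FW}, and this persists under one convex quadratic constraint, although not under two \cite{LZ}. See \cite{MNS} for extensions, and \cite{WSN} for recent attainment criteria for a pair of quadratic functions. These works ask whether a solution exists. We are not aware of earlier results on the number of directions for nonconvex problems.

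This paper makes three contributions. The first is a weakly infeasible problem over
\[
\SOC{N+1}\times\SOC{N+1}\times\SOC{3}\times\REV{3}
\]
which has $N+3$ variables and needs at least $N+1$ directions. So one reversed cone of dimension three rules out every bound in terms of the number of cones. The second contribution is the complete answer:
\[
W(m,r)<\infty\iff mr\le2,\qquad\qquad U(m,r)<\infty\iff mr\le1 .
\]
In particular, weak infeasibility and nonattainment, which are nearly interchangeable for convex problems, behave differently for the types $(2,1)$ and $(1,2)$. The third is a dimension-free bound for optimization problems with two quadratic functions of arbitrary signature and any number of linear inequalities. No such bound holds for three quadratic functions.

Since separation arguments are not available, we work directly with a curve that approaches the cone, and move it into a subspace of small dimension without changing the values of the relevant quadratic forms. Lifting a nonsingular solution of a system of initial forms, which is one step of this procedure, is a standard idea of tropical geometry \cite{MS}. Ordering variables by growth and keeping the leading terms of quadratic inequalities was used for semidefinite programs by Pataki and Touzov \cite{PT}. Our examples come from a discrete form of the classical inequality $f(0)^2\le2\norm{f}_2\norm{f'}_2$ on the half-line, whose extremal functions are exponentials.

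Section~\ref{sec:prelim} fixes the notation and deals with the case $mr=0$. Sections~\ref{sec:compress} and~\ref{sec:tools} develop the tools for the upper and the lower bounds, respectively. Section~\ref{sec:weak} is about weak infeasibility, Section~\ref{sec:unattained} is about unattained optimal values, and Section~\ref{sec:conc} concludes.

\section{Notation and preliminary results}\label{sec:prelim}
A \emph{cone constraint} is a condition $z\in\SOC{d}$ or $z\in\REV{d}$ on a block $z$ of the variable. Its \emph{violation} and its \emph{quadratic form} are
\[
\max\{0,\mp(z_0-\norm{\overline z})\}\qquad\text{and}\qquad Q=\pm(z_0^2-\norm{\overline z}^2).
\]
Here and below, the upper sign refers to $\SOC{d}$ and the lower sign to $\REV{d}$. If $z_0\ge0$, the constraint is equivalent to $Q\ge0$. If $z_0>0$, its violation equals
\begin{equation}\label{eq:viol}
\frac{\max\{0,-Q\}}{z_0+\norm{\overline z}}.
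\end{equation}
We write $\viol(x)$ for the largest violation of a constraint, the linear inequalities included. This function is Lipschitz, positively homogeneous, and within constant factors of $\dist(x,K)$.

Our examples are written as systems $\mathcal A(x)\in K$ with $\mathcal A$ affine and injective, so that $L+c$ is the range of $\mathcal A$. By appending zero blocks, a problem of type $(m,r)$ can be regarded as one of any larger type.

\subsection{Coordinates adapted to a curve}
By appending a constant coordinate to the orthant, we may assume that some linear form $\tau$ equals $1$ on $L+c$. We use two standard facts \cite{DM}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t$ either vanishes for large $t$ or equals $Ct^w(1+o(1))$ as $t\to\infty$, where $C\ne0$ and $w\in\mathbb Q$.

By the first fact, we may approach the cone, or a finite optimal value, along a semialgebraic curve $x(t)$ with $\tau(x(t))=1$. Statements about curves always refer to large $t$. Let $V$ be the smallest linear subspace containing the curve. By the second fact, each nonzero linear form on $V$ has a growth exponent along the curve. Pick one form with leading coefficient $1$ for each exponent that occurs, and pick $\tau$ for the exponent $0$. These forms are independent, and successive subtraction of leading terms shows that they span $V^*$. We get \emph{adapted coordinates} $x_0,\dots,x_n$ on $V$, for which
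\begin{equation}\label{eq:adapted}
x_j(t)=t^{w_j}(1+o(1)),\qquad w_0>w_1>\dots>w_n,\qquad x_p=\tau,\quad w_p=0 .
\end{equation}
Let $e^0,\dots,e^n$ be the corresponding basis of $V$. When we only require $\viol(x(t))\to0$, we can delete the terms $x_j(t)e^j$ with $j>p$, which tend to zero, and so assume that $p=n$.

The \emph{leading index} of a nonzero linear map $B$ on $V$ is the least $h$ with $Be^h\ne0$. For $0<\eta<1$ let
\[
\Lambda_\eta=\{x\in V\mid x_n\ge0,\ \ x_{j+1}\le\eta x_j\text{ for }0\le j<n\}.
\]
This cone contains $x(t)$. There is a constant $C$, depending on $B$ but not on $\eta$, such that
\begin{equation}\label{eq:lead}
\norm{Bx-x_hBe^h}\le C\eta\,x_h\qquad(x\in\Lambda_\eta).
\end{equation}
In particular, a linear form that is nonnegative along the curve is nonnegative on $\Lambda_\eta$ for small $\eta$.

\begin{lemma}\label{lem:active}
Suppose that $x(t)\in K$, or that $\viol(x(t))\to0$ and $p=n$. For small $\eta$, all the linear inequalities hold on $\Lambda_\eta$. Each cone constraint either holds on $\Lambda_\eta$ or is \emph{active}, which means that its block has a leading index $h$ and the following properties hold.
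\begin{enumerate}[i.]
\item On $\Lambda_\eta$ the constraint is equivalent to $Q\ge0$. Where $x_h>0$, its violation is within constant factors of $\max\{0,-Q\}/x_h$.
\item On $V$ we have $Q(x)=\lambda(x)\phi(x)\mp\norm{Bx}^2$, where the linear forms $\lambda-x_h$ and $\phi$ and the linear map $B$ depend only on $x_{h+1},\dots,x_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ be a block, or a coordinate of the orthant, that is not identically zero on $V$, and let $h$ be its leading index. Under either hypothesis, $z(e^h)=\lim z(x(t))/x_h(t)$ belongs to the corresponding factor of $K$. If it is an interior point, the constraint holds on $\Lambda_\eta$ by \eqref{eq:lead}.

Otherwise $z(e^h)=\gamma(1,\nu)$ with $\gamma>0$ and $\norm{\nu}=1$. Then $(i)$ follows from \eqref{eq:viol} and \eqref{eq:lead}. For $(ii)$, take $\lambda=(z_0+\nu^T\overline z)/(2\gamma)$, $\phi=\pm2\gamma(z_0-\nu^T\overline z)$ and $Bx=\overline z-(\nu^T\overline z)\nu$.
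\end{proof}

For an active constraint, let $k$ and $l$ be the leading indices of $\phi$ and $B$. Put $\alpha=\phi(e^k)\neq0$ and $\beta=\norm{Be^l}^2>0$. Then
\begin{equation}\label{eq:twoterms}
\frac{Q(x(t))}{x_h(t)}=\alpha\,t^{w_k}(1+o(1))\mp\beta\,t^{2w_l-w_h}(1+o(1)),
\end{equation}
where the first term is absent if $\phi=0$ and the second is absent if $B=0$.

\subsection{Cones of a single kind}
We use the following result.

\begin{theorem}[{\cite[Section 4]{LMT}}]\label{thm:LMT}
Let $K$ be a direct product of at most $m$ Lorentz cones and any number of half-lines and trivial cones. If $(K,L,c)$ is weakly infeasible, then some affine subspace of $L+c$ of dimension at most $m$ is at distance zero from $K$.
\end{theorem}

Item $(i)$ below is essentially contained in \cite[Sections 4 and 5]{LMT}.

\begin{proposition}\label{prop:pure}
The following hold.
\begin{enumerate}[i.]
\item $W(m,0)\le m$ and $U(m,0)\le m+1$.
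\item A problem of type $(0,r)$ is never weakly infeasible, and every finite infimum of a linear function over its feasible set is attained.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Only the bound on $U$ needs proof. Let $\theta$ be a finite unattained infimum of $f$. Take $\hat x$ in the relative interior of the feasible set, and let $F$ be the face of $K$ having $\hat x$ in its relative interior. This face contains the feasible set and has the form required in Theorem~\ref{thm:LMT}. The affine space $\{x\in(L+c)\cap\spn F\mid f(x)=\theta\}$ misses $F$ and is at distance zero from it. So it has an affine subspace $A$ of dimension at most $m$ at distance zero from $F$. For fixed $\delta\in(0,1)$, the point $(1-\delta)x+\delta\hat x$ is feasible when $x\in A$ is close enough to $F$, and its value is $(1-\delta)\theta+\delta f(\hat x)$. Hence the affine hull of $A\cup\{\hat x\}$ contains a minimizing sequence.

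$(ii)$ Take a curve as in Lemma~\ref{lem:active}. Define $x^*$ by $x_j^*=\delta^{3^j}$ for $j\le p$ and $x^*_j=0$ for $j>p$, where $\delta>0$ is small. Then $x^*\in\Lambda_\eta$, and we claim that $x^*\in K$.

Consider an active constraint, with $Q=\lambda\phi+\norm{Bx}^2$. If $\phi=0$, $k>p$ or $\alpha>0$, then $Q(x^*)\ge0$. Otherwise $\alpha<0$ and $w_k\ge0$. The lower limit of \eqref{eq:twoterms} is nonnegative, so $B\ne0$ and $2w_l\ge w_h+w_k>2w_k$. Hence $l<k$. At $x^*$, the term $\norm{Bx}^2$ has order $\delta^{2\cdot3^l}$ and dominates $\lambda\phi=O(\delta^{3^k})$. This proves the claim, so $x^*/x_p^*$ is feasible.

If, moreover, $f(x(t))\to\theta$, then $f-\theta\tau$ involves only coordinates $x_j$ with $j>p$. Therefore $f(x^*/x_p^*)=\theta$.
\end{proof}

\section{Compression of curves}\label{sec:compress}
Fix a curve with adapted coordinates \eqref{eq:adapted}, and give the monomial $x_jx_k$ the weight $w_j+w_k$. The \emph{weight} of a nonzero quadratic form $R$ on $V$ is the largest weight of its monomials. Its \emph{initial form} $F$ is the sum of its terms of that weight. We put
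\[
g(R)=\nabla F(\mathbf 1),\qquad \mathbf 1=(1,\dots,1).
\]
Since the $w_j$ are distinct, \emph{each variable occurs in at most one monomial of $F$}. Thus $\partial F/\partial x_j$ is a multiple of a single variable, and $g(R)_j\ne0$ exactly when $x_j$ occurs in $F$. We say that a linear space of quadratic forms is \emph{regular} if it has a basis $R_1,\dots,R_M$ such that $g(R_1),\dots,g(R_M)$ are linearly independent.

\begin{lemma}\label{lem:pencil}
Every space of quadratic forms of dimension at most two is regular.
\end{lemma}
\begin{proof}
As $g(R)\ne0$, only dimension two needs proof. Choose a basis $R_1,R_2$ with the least sum of weights, and suppose that $g(R_1)=\kappa g(R_2)$.

If $R$ has weight $\omega$, the set $\{w_j\mid g(R)_j\ne0\}$ is invariant under $w\mapsto\omega-w$. So $\omega$ is the sum of the largest and the smallest elements of this set. Consequently $R_1$ and $R_2$ have the same weight. The coefficient of a monomial $x_jx_k$ of that weight in $R_i$ is $g(R_i)_j$ if $j\ne k$, and half of that if $j=k$. Hence $R_1-\kappa R_2$ has smaller weight than $R_1$, contrary to the choice of the basis.
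\end{proof}

\begin{example}
Lemma~\ref{lem:pencil} fails in dimension three. For $w=(3,2,1,0)$, consider the span of $x_0x_2-x_1^2$, $x_0x_3-x_1x_2$ and $x_1x_3-x_2^2$. Every initial form is a multiple of one of these three, and their vectors $(1,-2,1,0)$, $(1,-1,-1,1)$ and $(0,1,-2,1)$ are dependent.
\end{example}

\begin{proposition}[Compression]\label{prop:compress}
Let $\mathcal Q$ be a regular space of dimension $M$, let $J_0\subseteq\{0,\dots,n\}$ and let $0<\eta<1$. There is a curve $x'(t)\in\Lambda_\eta$, contained in a linear subspace of dimension at most $|J_0|+2M^2+3M$, such that:
\begin{enumerate}[i.]
\item $R(x'(t))=R(x(t))$ for every $R\in\mathcal Q$;
\item $x'_j(t)=O(t^{w_j})$ for all $j$, and $x_j'(t)=t^{w_j}(1+o(1))$ for $j\in J_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take a basis $R_1,\dots,R_M$ as in the definition of regularity. Let $\omega_i$ and $F_i$ be the weights and the initial forms, and write $F=(F_1,\dots,F_M)$.

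We first find a sparse solution of $F(\xi)=F(\mathbf 1)$. Choose a set $I$ of $M$ indices such that the matrix $D=(\partial F_i/\partial x_j)_{i\le M,\,j\in I}$ is nonsingular at $\mathbf 1$. Let $J_1$ consist of $J_0\cup I$, the indices of the at most $M^2$ variables occurring in $D$, and the at most $M$ indices $j$ with $2w_j\in\{\omega_1,\dots,\omega_M\}$. Among the vectors $\xi$ satisfying
\[
\xi\ge0,\qquad F(\xi)=F(\mathbf 1),\qquad \xi_j=1\ \ (j\in J_1),
\]
choose one whose support $J$ is smallest. Note that $D(\xi)=D(\mathbf 1)$.

Removing the numbers $\omega_i/2$ from $\R$ leaves at most $M+1$ open intervals. Suppose that $M+1$ indices $j\in J\setminus J_1$ have $w_j$ in the same interval. A product of two of these variables, equal or not, cannot have weight $\omega_i$. So $F$ is an affine function of these $M+1$ variables when the others are fixed, and it is constant along some line through $\xi$ on which only they vary. Moving along this line until a coordinate first vanishes reduces the support, which is impossible. Therefore
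\[
|J|\le|J_1|+M(M+1)\le|J_0|+2M^2+3M .
\]

Next we lift $\xi$ to a curve. For $\zeta\in\R^J$ define $X(t,\zeta)\in V$, from the last coordinate to the first, by
\[
X_j=\zeta_jt^{w_j}\quad(j\in J),\qquad X_j=X_{j+1}/\eta\quad(j\notin J),
\]
with the convention $X_{n+1}=0$. The equations for $j\notin J$ define a subspace of dimension $|J|$ that does not depend on $t$. For $j\notin J$, the function $t^{-w_j}X_j$ is linear in $\zeta$ and its coefficients tend to zero. Hence the coefficients of the quadratic form $\zeta\mapsto t^{-\omega_i}R_i(X(t,\zeta))$ converge to those of the restriction of $F_i$ to $\R^J$. Also, $t^{-\omega_i}R_i(x(t))\to F_i(\mathbf 1)=F_i(\xi)$.

We apply the implicit function theorem, taking these coefficients and right-hand sides as parameters. Since $D(\xi)$ is nonsingular, we obtain $\zeta(t)\to\xi_J$ such that $R_i(X(t,\zeta(t)))=R_i(x(t))$ for all $i$. The curve $x'(t)=X(t,\zeta(t))$ is nonnegative and satisfies $(i)$ and $(ii)$. Finally, $x'_{j+1}=o(x_j')$ for $j\in J$ and $x'_{j+1}=\eta x_j'$ for $j\notin J$, so $x'(t)\in\Lambda_\eta$.
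\end{proof}

\section{Forcing a geometric progression}\label{sec:tools}
We now prepare the lower bounds. For $N\ge2$ and $y=(y_0,\dots,y_N)$, put
\begin{gather*}
y^-=(y_0,\dots,y_{N-1}),\qquad y^+=(y_1,\dots,y_N),\\
u=y^--y^+,\qquad v=y^-+y^+,\qquad \Delta=\norm u\norm v-u^Tv\ge0 .
\end{gather*}
If $y$ is a geometric progression with ratio in $(0,1)$, then $\Delta=0$. The inner product telescopes:
\begin{equation}\label{eq:telescope}
u^Tv=y_0^2-y_N^2 .
\end{equation}
For this reason, a constraint on only three variables will be able to force $\Delta$ to be small. Lagrange's identity gives
\begin{equation}\label{eq:lagrange}
\Delta\,(\norm u\norm v+u^Tv)=4\sum_{0\le i<j<N}(y_iy_{j+1}-y_{i+1}y_j)^2 .
\end{equation}
Along a sequence, we write $f\gg f'$ if both quantities are eventually nonzero and $f'/f\to0$. If $f_0\gg\dots\gg f_k$, then no nontrivial linear combination of the $f_j$ vanishes along the sequence.

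\begin{lemma}\label{lem:geometric}
Suppose that $y_0\ne0$, and let $s=y_1/y_0$.
\begin{enumerate}[i.]
\item If $\norm u\norm v\le y_0^2$, then $(y_{j+1}-sy_j)^2\le\Delta/2$ for $0\le j<N$.
\item Suppose that, along a sequence, $s\to0$, $y_k\ne0$, and $y_{j+1}-sy_j=o(|y_k|)$ for all $j<k$. Then $y_0\gg y_1\gg\dots\gg y_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ The case $j=0$ is trivial. The left-hand side of \eqref{eq:lagrange} is at most $2\Delta y_0^2$, and the pair $(0,j)$ contributes $4y_0^2(y_{j+1}-sy_j)^2$ to the right-hand side.

$(ii)$ Use downward induction on $j$. If eventually $|y_{j+1}|\ge|y_k|$, then $sy_j=y_{j+1}(1+o(1))$, and so $y_j\gg y_{j+1}$.
\end{proof}

The next lemma lets one example serve for several types. Adding a large multiple of a convex function in order to make other functions convex or concave is a familiar device, see \cite{Tuy}. We need a version that does not increase the number of nonlinear constraints.

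\begin{lemma}[Change of type]\label{lem:type}
Consider $M$ cone constraints on the blocks $B_1x,\dots,B_Mx$, where the $B_j$ are linear maps on $\R^d$. Assume that their quadratic forms $Q_1,\dots,Q_M$ are linearly independent, and that some combination $Z$ of them, with coefficients of both signs, has signature $(1,d-1)$. Assume also that, for some $x^\circ$, every $B_jx^\circ$ is a nonzero boundary point of the corresponding cone.

Let $m,r\ge1$ with $m+r=M$. Then there are an injective linear map $\mathcal A'$, a cone $K'$ of type $(m,r)$ and a constant $C$ such that the violation $\viol'$ of the system $\mathcal A'x\in K'$ satisfies:
\begin{enumerate}[i.]
\item $\viol(x)\le C\viol'(x)$ for all $x$;
\item $\viol'(x)\le C\max_j|Q_j(x)|/\norm x$ for all $x\ne0$ in a conic neighborhood of $x^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since the coefficients of $Z$ have both signs, there is a linear functional $\mu$ on $\spn\{Q_j\}$ with $\mu(Z)=0$ and $\mu(Q_j)>0$ for all $j$. The affine space $\{\mu=1\}$ has dimension $M-1$ and is parallel to $Z$. In this space, fix a hyperplane $\Pi$ transversal to $Z$.

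Take a full-dimensional simplex with $m$ vertices strictly on the side of $\Pi$ to which $Z$ points, and $r$ vertices strictly on the other side. Its interior meets $\Pi$. Dilate it about a point of this intersection until its interior contains the projections onto $\Pi$, along $Z$, of all the points $Q_j/\mu(Q_j)$. Write the resulting vertices as $E_i+\sigma_iZ$ with $E_i\in\Pi$. For large $T$, the stretched simplex with vertices $E_i+T\sigma_iZ$ contains the points $Q_j/\mu(Q_j)$ themselves. So the forms
\[
P_i=\frac{E_i+T\sigma_iZ}{T|\sigma_i|}\in\spn\{Q_j\}
\]
have each $Q_j$ as a nonnegative combination. Moreover, $m$ of them are close to $Z$ and $r$ are close to $-Z$. As $Z$ is nondegenerate, for large $T$ they are the quadratic forms of $m$ Lorentz constraints and $r$ reversed constraints on blocks $B_i'x$, with $B_i'$ invertible.

We have $P_i(x^\circ)=0$ and $B'_ix^\circ\neq0$. Changing the sign of $B_i'$ if necessary, we get $(B_i'x^\circ)_0>0$. Choose $\delta>0$ and a polyhedral cone $\Gamma$, with $x^\circ$ in its interior, on which all the functions $(B_jx)_0$ and $(B_i'x)_0$ are at least $\delta\norm x$. The new system consists of the $M$ new cone constraints and the linear inequalities defining $\Gamma$.

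On $\Gamma$, all the denominators in \eqref{eq:viol} are within constant factors of $\norm x$. This gives $(ii)$, and it gives $(i)$ for $x\in\Gamma$. By Hoffman's error bound for linear inequalities \cite{Hoffman}, any $x$ is within a constant multiple of $\viol'(x)$ from $\Gamma$. Since both violations are Lipschitz, $(i)$ holds everywhere.
\end{proof}

\section{The number of directions in a weakly infeasible problem}\label{sec:weak}
We begin with the main example. Its variables are $y\in\R^{N+1}$ and $a,b\in\R$, and its constraints are
\begin{equation}\label{eq:W}
\begin{gathered}
(a,u)\in\SOC{N+1},\qquad (b,v)\in\SOC{N+1},\qquad (y_0,\,y_0-1,\,y_N)\in\SOC3,\\
\Big(\frac{a+b}2+1,\ \frac{a-b}2,\ y_0\Big)\in\REV3 .
\end{gathered}
\end{equation}
For $a,b\ge0$, the reversed constraint says that $(a+1)(b+1)\le y_0^2$.

\begin{proposition}\label{prop:W}
System \eqref{eq:W} is weakly infeasible. Every sequence whose violation tends to zero satisfies
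\[
y_0\gg y_1\gg\dots\gg y_N\gg1 .
\]
Hence at least $N+1$ directions are needed.
\end{proposition}
\begin{proof}
Consider a point with violation $\varepsilon<1/2$, and let $\rho=1-2\varepsilon$. We have $a\ge\norm u-\varepsilon$ and $b\ge\norm v-\varepsilon$. Thus $(a+b)/2+1-\varepsilon>0$, and squaring the relaxed reversed constraint gives
\[
(\norm u+\rho)(\norm v+\rho)\le(a+1-\varepsilon)(b+1-\varepsilon)\le y_0^2 .
\]
We combine this with \eqref{eq:telescope}, with $\norm u+\norm v\ge\norm{u+v}=2\norm{y^-}$, and with the relaxed third constraint $y_N^2+(y_0-1)^2\le(y_0+\varepsilon)^2$. The result is
\begin{equation}\label{eq:squeeze}
\Delta+2\rho\norm{y^-}+\rho^2\ \le\ y_N^2\ \le\ 2(1+\varepsilon)y_0-1+\varepsilon^2 .
\end{equation}
Since $\norm{y^-}\ge y_0$, it follows that $1-\varepsilon^2\le6\varepsilon y_0$. So $\varepsilon>0$, and the system is infeasible.

Now let $\varepsilon\to0$ along a sequence. Then $y_0\to\infty$, and dividing \eqref{eq:squeeze} by $y_0$ shows that
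\[
\Delta/y_0\to0,\qquad \norm{y^-}/y_0\to1,\qquad y_N^2/y_0\to2 .
\]
Hence $y_1/y_0\to0$, $\Delta=o(y_N^2)$ and $y_N\gg1$. Lemma~\ref{lem:geometric} with $k=N$ gives the stated chain. No nonzero affine function of $y$ can vanish along such a sequence, so its affine hull has dimension at least $N+1$.

It remains to produce such a sequence. For $T>1$, define $s\in(0,1)$ by $T^2s^{2N}=2T-1$, and put
\begin{equation}\label{eq:Wcurve}
y_j=Ts^j,\qquad a=\norm u,\qquad b=\norm v .
\end{equation}
The three Lorentz constraints hold with equality. As $\Delta=0$, we have $ab=y_0^2-y_N^2=(T-1)^2$. When $T\to\infty$ we have $s\to0$, so $a/T\to1$ and $b/T\to1$. Therefore
\[
(a+1)(b+1)-y_0^2=a+b-2(T-1)=o(T),
\]
and the violation tends to zero by \eqref{eq:viol}.
\end{proof}

The example has four cone constraints. We now show that three are not enough. A space of three quadratic forms need not be regular, but for a minimal weakly infeasible problem we can always reduce to a regular one.

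\begin{proposition}\label{prop:three}
If $m+r\le3$, then $W(m,r)\le30$.
\end{proposition}
\begin{proof}
We may assume that there are exactly three cone constraints, and that no proper affine subspace of $L+c$ is at distance zero from $K$. Take a curve with $\viol(x(t))\to0$ and adapted coordinates with $p=n$. By minimality, $L+c=\{x\in V\mid x_n=1\}$, and we must show that $n\le30$.

Fix $\eta$ as in Lemma~\ref{lem:active}, and attach the subscript $i$ to the data of the $i$th constraint. Consider any curve $x'(t)\in\Lambda_\eta$ with $x'_{h_i}(t)>0$ for all active $i$. By that lemma, $\viol(x'(t))\to0$ if and only if
\begin{equation}\label{eq:criterion}
\liminf_{t\to\infty}\ Q_i(x'(t))/x'_{h_i}(t)\ge0\qquad\text{for all active }i .
\end{equation}
In particular, $x(t)$ satisfies \eqref{eq:criterion}. Suppose that $x'(t)$ satisfies \eqref{eq:criterion}, has $x_n'(t)\to1$, and lies in a linear subspace of dimension $d$. Then $x'(t)/x_n'(t)$ approaches $K$ within $L+c$, and minimality gives $n\le d-1$.

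Call a constraint \emph{critical} if it is active, both terms of \eqref{eq:twoterms} are present, and $w_k=2w_l-w_h>0$.

\smallskip\noindent\emph{Case 1: some constraint, say the third, is not critical.}
Let $J_0$ consist of $n$ and those of the indices $h_1,h_2,h_3,k_3,l_3$ that are defined. By Lemma~\ref{lem:pencil}, we can apply Proposition~\ref{prop:compress} to $\spn\{Q_1,Q_2\}$. The new curve satisfies \eqref{eq:criterion} for the first two constraints. If the third is active, item $(ii)$ of that proposition shows that its expansion \eqref{eq:twoterms} also holds along the new curve. Because this constraint is not critical, the expansion has a limit in $[-\infty,\infty]$ that does not depend on the $o(1)$ terms. So \eqref{eq:criterion} holds for it too, and $n\le6+14-1=19$.

\smallskip\noindent\emph{Case 2: all three constraints are critical.}
Then $h_i<k_i<n$ for each $i$, and $x_{h_i}x_{k_i}$ occurs in the initial form of $Q_i$. Let $\hat x(t)$ be a curve with $\hat x_{h_i}\to\infty$ and $\hat x_j=o(\hat x_{h_i})$ for $j>h_i$. By Lemma~\ref{lem:active}$(ii)$, for every fixed $\xi\in V$,
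\begin{equation}\label{eq:shift}
Q_i(\hat x+\xi)=Q_i(\hat x)+\hat x_{h_i}\big(\phi_i(\xi)+o(1)\big).
\end{equation}
We draw two conclusions from this formula.

First, $\phi_1,\phi_2,\phi_3$ are linearly dependent. Otherwise there is $\xi$ with $|\xi_n|<1$ and $\phi_i(\xi)>0$ for all $i$. For large $t$, the point $x(t)+\xi$ lies in $\Lambda_\eta$, and \eqref{eq:shift} shows that all the $Q_i$ are positive there. Dividing by $1+\xi_n$ gives a feasible point, which is a contradiction.

Second, $x_n\in\spn\{\phi_1,\phi_2,\phi_3\}$. Otherwise there is $\xi$ with $\xi_n=1$ and $\phi_i(\xi)=0$ for all $i$. Fix $\kappa>0$ with $\kappa+\xi_{n-1}>1/\eta$, and let $\hat x(t)=\kappa\,x(t)/x_{n-1}(t)$. Since $\kappa/x_{n-1}(t)\to0$, this curve satisfies \eqref{eq:criterion}. Since $h_i<n-1$, formula \eqref{eq:shift} applies to it. Thus $\hat x(t)+\xi$, which lies in $\Lambda_\eta$ by the choice of $\kappa$, also satisfies \eqref{eq:criterion}. Its distance to the proper affine subspace
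\[
\{x\in L+c\mid x_{n-1}=\kappa+\xi_{n-1}\}
\]
tends to zero, and this contradicts minimality.

It follows that $\phi_i=\gamma_i\psi+\delta_ix_n$ for a single linear form $\psi$ in $x_0,\dots,x_{n-1}$. Here $\gamma_i\ne0$, because $k_i<n$. Put
\[
\widetilde Q_i=Q_i-\delta_ix_{h_i}x_n ,
\]
and number the constraints so that $h_1\le h_2,h_3$. The variable $x_{h_1}$ occurs in $\widetilde Q_i$ only if $h_i=h_1$, and then only through the term $\gamma_ix_{h_1}\psi$. So we can eliminate it from $\widetilde Q_2$ and $\widetilde Q_3$ by subtracting multiples of $\widetilde Q_1$. By Lemma~\ref{lem:pencil}, the span of the two resulting forms has a basis with independent vectors $g$, and these vectors vanish in position $h_1$. On the other hand, $\widetilde Q_1$ has the same initial form as $Q_1$, so $g(\widetilde Q_1)_{h_1}\ne0$. Hence $\spn\{\widetilde Q_1,\widetilde Q_2,\widetilde Q_3\}$ is regular.

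Apply Proposition~\ref{prop:compress} to this space with $J_0=\{h_1,h_2,h_3,n\}$. The new curve satisfies
\[
Q_i(x'(t))-Q_i(x(t))=\delta_i\big(x'_{h_i}(t)x'_n(t)-x_{h_i}(t)\big)=o(x_{h_i}(t)).
\]
So \eqref{eq:criterion} holds, and $n\le4+27-1=30$.
\end{proof}

\begin{theorem}\label{thm:W}
$W(m,r)$ is finite if and only if $mr\le2$. If $mr\ge3$, then for every $n\ge5$ there is a weakly infeasible problem of type $(m,r)$ with $\dim L=n$ that needs at least $n-2$ directions.
\end{theorem}
\begin{proof}
If $mr\le2$, then $mr=0$ or $m+r\le3$, so Proposition~\ref{prop:pure} or Proposition~\ref{prop:three} applies. If $mr\ge3$, then $m,r\ge1$ and $m+r\ge4$. It is enough to treat $m+r=4$.

Let $N=n-3$, and homogenize \eqref{eq:W} by replacing the constant $1$ with a variable $\tau$. The four quadratic forms are
\begin{align*}
Q_1&=a^2-\norm u^2, & Q_2&=b^2-\norm v^2,\\
Q_3&=2\tau y_0-\tau^2-y_N^2, & Q_4&=y_0^2-(a+\tau)(b+\tau).
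\end{align*}
The monomials $a^2,b^2,\tau y_0,ab$ show that they are independent. The combination $Z=Q_1+Q_2+3Q_3-4Q_4$ equals
\[
\tfrac16(3a+3b+4\tau)^2-\tfrac12(a-b)^2-\tfrac32(2y_0-\tau)^2-\tfrac16\tau^2-4\sum_{0<j<N}y_j^2-5y_N^2 ,
\]
which has signature $(1,N+3)$. Let $x^\circ$ be the point with $a=b=y_0=1$ and all other coordinates zero. Lemma~\ref{lem:type} gives a system of type $(m,r)$, in which we set $\tau=1$.

By item $(i)$ of that lemma, the new system is infeasible, and every sequence whose new violation tends to zero is covered by Proposition~\ref{prop:W}. Along the curve \eqref{eq:Wcurve} we have $x/T\to x^\circ$, $Q_1=Q_2=Q_3=0$ and $Q_4=o(T)$. So item $(ii)$ shows that the new system is weakly infeasible.
\end{proof}

\section{Approaching an unattained optimal value}\label{sec:unattained}
A minimizing sequence must satisfy the constraints exactly. Proposition~\ref{prop:compress} preserves exact values, so it gives the following bound without any assumption on signatures.

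\begin{theorem}\label{thm:two}
Let $P\subseteq\R^d$ be a polyhedron, let $q_1,q_2$ be polynomials of degree at most two, and let $f$ be linear. For each of the problems
\[
\inf\{f(x)\mid x\in P,\ q_1(x)\ge0,\ q_2(x)\ge0\},\qquad \inf\{q_2(x)\mid x\in P,\ q_1(x)\ge0\},
\]
if the optimal value is finite, then some affine subspace of dimension at most $14$ contains a feasible minimizing sequence.
\end{theorem}
\begin{proof}
The second problem reduces to the first by passing to the epigraph and then projecting the subspace. So consider the first, and let $\theta$ be its value.

Homogenize with a variable $\tau$, and let $Q_1,Q_2$ be the quadratic forms obtained from $q_1,q_2$. Take a feasible semialgebraic curve with $f(x(t))\to\theta$, together with adapted coordinates. By \eqref{eq:lead}, the homogenized linear inequalities hold on $\Lambda_\eta$ for small $\eta$.

By Lemma~\ref{lem:pencil}, we can apply Proposition~\ref{prop:compress} to $\spn\{Q_1|_V,Q_2|_V\}$ with $J_0=\{p\}$. The points $x'(t)/x_p'(t)$ are feasible and lie in an affine subspace of dimension at most $14$. On $V$, the form $f-\theta\tau$ involves only coordinates with $w_j<0$. Since $x_j'(t)=O(t^{w_j})$ and $x'_p(t)\to1$, the values of these points tend to $\theta$.
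\end{proof}

With three cone constraints there is no such bound. Consider the problem
\begin{equation}\label{eq:U}
\begin{aligned}
\inf\quad& y_N\\
\text{subject to}\quad&(a,u)\in\SOC{N+1},\quad(b,v)\in\SOC{N+1},\quad\Big(\frac{a+b}2,\frac{a-b}2,y_0\Big)\in\REV3,\\
&y_{N-1}=1,\quad y_N\ge0 .
\end{aligned}
\end{equation}
It has $N+2$ free variables.

\begin{proposition}\label{prop:U}
The optimal value of \eqref{eq:U} is $0$ and is not attained. It can be approached through points satisfying all the inequalities strictly. Every minimizing sequence satisfies
\[
y_0\gg\dots\gg y_{N-2}\gg1\gg y_N ,
\]
so at least $N$ directions are needed.
\end{proposition}
\begin{proof}
A feasible point has $\norm u\norm v\le ab\le y_0^2$, and so $\Delta\le y_N^2$ by \eqref{eq:telescope}. If $y_0=0$, then $u=0$ or $v=0$. This forces $y=0$, contrary to $y_{N-1}=1$. Thus $y_0\neq0$, and Lemma~\ref{lem:geometric}$(i)$ gives
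\begin{equation}\label{eq:horn}
|y_{j+1}-sy_j|\le y_N/\sqrt2\qquad(0\le j<N).
\end{equation}
If $y_N=0$, the case $j=N-1$ gives $s=0$, and then the case $j=N-2$ gives $1=0$. Hence $y_N>0$ at every feasible point.

For $0<s<1$, let $y_j=s^{j-N+1}$. Then $\norm u\norm v=y_0^2-y_N^2<y_0^2$. Taking $a$ and $b$ slightly larger than $\norm u$ and $\norm v$ gives a strictly feasible point of value $s$. So the optimal value is $0$.

Along a minimizing sequence, \eqref{eq:horn} with $j=N-1$ shows that $s\to0$. Lemma~\ref{lem:geometric}$(ii)$ with $k=N-1$ now gives the chain. Therefore the $N$ free coordinates of $y$ satisfy no nontrivial affine equation along the sequence.
\end{proof}

\begin{theorem}\label{thm:U}
$U(m,r)$ is finite if and only if $mr\le1$, and $U(1,1)\le14$. If $mr\ge2$, then for every $n\ge4$ there is a problem of type $(m,r)$, with $\dim L=n$ and a finite optimal value, that needs at least $n-2$ directions.
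\end{theorem}
\begin{proof}
The case $mr=0$ is Proposition~\ref{prop:pure}. A Lorentz cone is defined by one linear and one quadratic inequality. A reversed cone is the union of $\{z_0\le0\}$ and $\{\norm{\overline z}^2\ge z_0^2\}$. So a feasible set of type $(1,1)$ is a union of two sets to which Theorem~\ref{thm:two} applies, and $U(1,1)\le14$.

For $mr\ge2$, it is enough to treat $m,r\ge1$ with $m+r=3$. Let $N=n-2$. The cone constraints of \eqref{eq:U} are homogeneous in $(y,a,b)$, and their forms $Q_1=a^2-\norm u^2$, $Q_2=b^2-\norm v^2$ and $Q_3=y_0^2-ab$ are independent. The combination
\[
Q_1+Q_2-4Q_3=a^2+4ab+b^2-4y_0^2-2\norm{y^-}^2-2\norm{y^+}^2
\]
has signature $(1,N+2)$. Apply Lemma~\ref{lem:type} at the point $x^\circ$ with $a=b=y_0=1$ and all other coordinates zero. Keep the objective and the conditions $y_{N-1}=1$, $y_N\ge0$. By item $(i)$, the new feasible set is contained in that of \eqref{eq:U}. In view of Proposition~\ref{prop:U}, it remains to check that the new optimal value is still $0$.

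Let $y_j=s^{j-N+1}$ for $j<N$, where $0<s<1$. We have $\norm u\norm v<y_0^2$ when $y_N=s$. We have $\norm u\norm v>y_0^2$ when $y_N=0$, because the value $0$ is not attained in \eqref{eq:U}. So equality holds for some $y_N\in(0,s)$. With $a=\norm u$ and $b=\norm v$, we obtain points where $Q_1=Q_2=Q_3=0$, and $x/y_0\to x^\circ$ as $s\to0$. By item $(ii)$ of Lemma~\ref{lem:type}, these points are feasible for the new problem when $s$ is small.
\end{proof}

The second problem in Theorem~\ref{thm:two} does not admit another quadratic constraint either, even if the feasible set is convex.

\begin{example}
Minimize $ab-y_0^2$ subject to $\norm u\le a$, $\norm v\le b$, $y_{N-1}=1$ and $y_N=0$. The objective is at least $\Delta$, with equality when $a=\norm u$ and $b=\norm v$. The left-hand side of \eqref{eq:lagrange} is $\Delta(\Delta+2y_0^2)$. The pair $(N-2,N-1)$ shows that it is at least $4$, so $\Delta>0$.

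For $y_j=s^{j-N+1}$ $(j<N)$, the right-hand side of \eqref{eq:lagrange} is $4\norm{y^+}^2=O(s^2y_0^2)$ as $s\to0$. Hence $\Delta=O(s^2)$, and the optimal value is $0$.

Along any minimizing sequence, $\Delta\to0$ and therefore $y_0^2\to\infty$. The pairs $(0,j)$ in \eqref{eq:lagrange} give $y_{j+1}-sy_j\to0$ for $s=y_1/y_0$, and the case $j=N-1$ gives $s\to0$. By Lemma~\ref{lem:geometric}$(ii)$, we have $y_0\gg\dots\gg y_{N-2}\gg1$. So this problem in $N+1$ variables needs at least $N-1$ directions.
\end{example}

\section{Conclusion}\label{sec:conc}
We determined for which numbers of Lorentz and reversed Lorentz cones the bound of \cite{LMT} has a dimension-free counterpart. Cones of a single kind always admit one. When both kinds are present, it exists for at most three cones in the case of weak infeasibility (Theorem~\ref{thm:W}), and for at most two in the case of unattained optimal values (Theorem~\ref{thm:U}). Beyond these thresholds, all but two of the available directions may be required. We did not try to optimize the constants $14$ and $30$, and the exact values of $U(1,1)$, $W(1,1)$, $W(2,1)$ and $W(1,2)$ are not determined here.

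\end{document}
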